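# Nearly Optimal Algorithms for Graph Eigenvectors from Matrix–Vector Products: The Gap Exponent Is 2/5

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectral clustering requires the first $k$ eigenvectors of a normalized graph Laplacian. Power iterations with a memory term, like the Lanczos method, find them with about $k\cdot\mathrm{gap}^{-1/2}$ matrix–vector products, which is optimal for general symmetric matrices. We show that graphs admit a faster rate, and we determine it. Consider undirected graphs on $N$ nodes with nonnegative real weights, loops allowed. Let $2\le k\le N/2$, and suppose that the Laplacian eigenvalues satisfy $\mu_{k+1}>0$ and $\mu_k\le(1-\gamma)\mu_{k+1}$ for a known $\gamma\le1/2$. In exact arithmetic, the worst-case number of products that a randomized algorithm needs to find the eigenspace to accuracy $\eta\le1/4$ is**

$$\min\{N,\ (\gamma\eta)^{-2},\ k+k^{4/5}\gamma^{-2/5}\},$$

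**up to factors polylogarithmic in $N/(\gamma\eta\mu_{k+1})$. Only products are counted, and the lower bound holds for all adaptive algorithms. For connected graphs with polynomially bounded integer weights, the upper bound also holds for the number of rounds in a broadcast network.**

***Index Terms*—Eigenvalue decomposition, spectral clustering, matrix–vector complexity, preconditioning, distributed algorithms**

## I. Introduction

Spectral clustering embeds the nodes of a graph using the eigenvectors of the $k$ smallest Laplacian eigenvalues [2]. These vectors are usually computed iteratively, and the methods are compared by their number of matrix–vector products. This count matters most when the graph is dense, implicitly given, or stored across a network.

Let $\Delta$ be the gap between the wanted and the unwanted eigenvalues. Up to logarithms, the power method takes $\Delta^{-1}$ products per eigenvector. Lu and Wang [1] reduced this to $\Delta^{-1/2}$ by adding a memory term, with distributed spectral clustering as their application. Stochastic, self-tuning and noisy versions of such iterations have since been analyzed [3]–[5], and block Krylov methods attain the same rate [6]. For general symmetric matrices of large dimension, order $k\Delta^{-1/2}\log N$ products are necessary [7]; see also [8].

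The hard matrices in [7], [8] have entries of both signs, so these bounds leave the case of graphs open. For an explicitly given graph, one can run inverse iteration with a Laplacian solver [9], or compute the eigenvectors of a sparsifier [10]. Jambulapati et al. [11] showed that a spectral approximation of a Laplacian can even be recovered from products alone, with a polynomial dependence on the accuracy. A constant-accuracy approximation, used to precondition inverse Lanczos iteration, replaces $\Delta$ by the relative gap $\gamma$. The resulting count is about $k\gamma^{-1/2}$, so the square root remains.

This paper shows that the right exponent for graphs is $2/5$. We determine the number of products, up to logarithms, as a function of the dimension, the number of eigenvectors, the gap and the accuracy. The algorithm spends about $\epsilon^{-2}$ products on learning the Laplacian to relative error $\epsilon$. It then applies a rational filter that widens the gap from $\gamma$ to about $\gamma/\epsilon$, and accelerates on the filtered matrix. A matching lower bound shows that no other use of the products is substantially better. We know of no earlier matching bounds for graphs, even for $k=2$.

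Several ingredients come from earlier work. The learning step follows [11] in combining a gradually decreasing shift with random sketches of edge quantities, which go back to [12]. Shift-and-invert iteration was preconditioned with an approximate matrix in [13], and filters with complex poles are standard [14]. A balance between learning a matrix and iterating with it was used for zero-sum games in [15]. The lower bound builds on the conditioning argument for Wishart matrices in [8].

## II. Problem Formulation

Let $A$ be a symmetric $N\times N$ matrix with nonnegative real entries and positive row sums $d_i$. The graph may have loops and several components. With $D=\mathrm{diag}(d_1,\dots,d_N)$, define

$$\widetilde A=D^{-1/2}AD^{-1/2},\qquad L=I-\widetilde A .$$

The eigenvalues of $L$ are $0=\mu_1\le\dots\le\mu_N\le2$. Write $\mu=\mu_{k+1}$, and let $\mathcal U$ be the span of the first $k$ eigenvectors. Throughout, $2\le k\le N/2$, $0<\gamma\le1/2$, $0<\eta\le1/4$, and

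$$\mu>0,\qquad \mu_k\le(1-\gamma)\mu . \tag{1}$$

An algorithm is given $N,k,\gamma,\eta$. It may request the product $\widetilde Ax$, or equivalently $Lx$, for adaptively chosen vectors $x$. It may use randomness, and all other computation is exact and free. It *succeeds* if it returns a $k$-dimensional subspace $\widehat{\mathcal U}$ with

$$\mathrm{dist}(\widehat{\mathcal U},\mathcal U):=\|P_{\widehat{\mathcal U}}-P_{\mathcal U}\|\le\eta .$$

Here $P_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$ and $\|\cdot\|$ is the spectral norm. The distance is the sine of the largest principal angle.

We write $\|\cdot\|_p$ for the Schatten $p$-norm and $\lambda_j(\cdot)$ for the $j$th smallest eigenvalue. A Gaussian matrix has independent standard normal entries. The letters $C,c,c_1,\dots$ denote positive absolute constants.

## III. Proposed Algorithms

### A. Learning the Laplacian

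Let $\mathcal C$ be the closed convex cone of finite sums $\sum bb^T$ in which every $b$ has at most two nonzero entries. The structure that we exploit is

$$L=\sum_{i<j}A_{ij}\Big(\frac{e_i}{\sqrt{d_i}}-\frac{e_j}{\sqrt{d_j}}\Big)\Big(\frac{e_i}{\sqrt{d_i}}-\frac{e_j}{\sqrt{d_j}}\Big)^T\in\mathcal C .$$

Suppose first that a matrix $K\succ0$ with $L\preceq K$ is known. Put

$$M=K^{-1/2}LK^{-1/2},\qquad \mathcal M=\{K^{-1/2}L'K^{-1/2}:\ L'\in\mathcal C,\ L'\preceq K\}.$$

The set $\mathcal M$ is known, compact and convex, and it contains $M$. A product with $M$ costs one product with $L$. Algorithm 1 runs a short power iteration on its own error. It then moves toward the nearest element of $\mathcal M$ that agrees with $M$ on the resulting vectors.

**Algorithm 1** Learn$(K,\epsilon,\beta)$

1. Let $p$ be the least even integer with $p\ge\log_2N$. Set $T=\lceil2p\ln(8/\epsilon^2)\rceil$, $s=\lceil C\epsilon^{-2}\ln(NT/\beta)\rceil$ and $M_0=0$.
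2. For $t=0,\dots,T-1$:
   - Draw an $N\times s$ Gaussian matrix $G$. Compute $Y=(M-M_t)^{p/2-1}G$ and $MY$.
   - Choose $M'\in\mathcal M$ minimizing $\|M'-M_t\|_p$ subject to $M'Y=MY$.
   - Set $M_{t+1}=M_t+(M'-M_t)/p$.
3. Output $K^{1/2}M_TK^{1/2}$.

Algorithm 2 finds a suitable $K$ by repeatedly halving a shift. Its $j$th call to Learn uses the failure probability $\beta=1/(40j^2)$.

**Algorithm 2** Laplacian model

1. Set $\alpha=2$ and $K=4I$.
2. While $\lambda_{k+1}(K)<4\alpha$, replace $K$ by $\mathrm{Learn}(K,1/8,\beta)+K/8+(\alpha/2)I$, and then halve $\alpha$.
3. Output $H=\mathrm{Learn}(K,\epsilon/2,\beta)$.

*Proposition 1:* Let $0<\epsilon\le1/100$. With probability at least $0.95$, Algorithm 2 stops after $O(\epsilon^{-2}\log^4(N/(\epsilon\mu)))$ products and returns $H\succeq0$ with

$$-\epsilon(L+\mu I)\preceq L-H\preceq\epsilon(L+\mu I). \tag{2}$$

### B. Filtered Iteration

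When $\epsilon$ is much larger than $\gamma$, the eigenvectors of $H$ can be far from those of $L$. Nevertheless, $H$ is a good preconditioner for shifts near $\mu$ whose imaginary part is a large multiple of $\epsilon\mu$. Define

$$\sigma=(1+4\epsilon)\lambda_{k+1}(H),\qquad h_j=2^j\cdot64\epsilon\sigma,\qquad R_j=\big((\sigma+\mathrm ih_j)I-H\big)^{-1}.$$

Let $J$ be the least integer with $h_J\ge\sigma$. For a truncation order $\bar t$, set

$$B=\sum_{j=0}^Jh_j\,\mathrm{Re}\sum_{t=0}^{\bar t}R_j\big((L-H)R_j\big)^t . \tag{3}$$

This matrix is real and symmetric. A product with $B$ costs at most $2\bar t(J+1)$ real products with $L$.

**Algorithm 3** Filtered iteration

1. Draw an $N\times k$ Gaussian matrix $G$.
2. Form the span of the columns of $G,BG,\dots,B^mG$.
3. Output the span of the top $k$ Ritz vectors of $B$ in this space.

The parameters $\bar t$ and $m$ depend only on $N,k,\epsilon,\gamma,\eta$, and are chosen in Appendix B. The space in step 2 contains the iterates of the memory recurrence of [1], applied to $B$, for every choice of its coefficients. These coefficients therefore need no tuning.

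*Proposition 2:* Suppose that (1) holds and that $H\succeq0$ satisfies (2) with $0<\epsilon\le1/100$. Then Algorithm 3 succeeds with probability at least $0.95$, and its number of products is

$$O\Big(k\big(1+\sqrt{\epsilon/\gamma}\big)\log^3\frac{N}{\epsilon\gamma\eta}\Big).$$

### C. Complexity and Optimality

Define

$$Q=\min\{N,\ (\gamma\eta)^{-2},\ k+k^{4/5}\gamma^{-2/5}\}. \tag{4}$$

*Theorem 1:* There is an algorithm that, on every graph satisfying (1), with probability at least $0.9$ succeeds after

$$O\Big(Q\log^4\frac{N}{\gamma\eta\mu}\Big)$$

products.

*Theorem 2:* Let $Q$ exceed a suitable absolute constant. Suppose that an algorithm makes at most $q$ products and succeeds with probability at least $2/3$ on every graph satisfying (1). Then

$$q\ge c\,Q/\log Q .$$

This remains true if only graphs with $D=I$ and $\mu\ge1/2$ are allowed.

*Remark 1.* The same rates hold in terms of the additive gap $\Delta=\mu_{k+1}-\mu_k$. One can always take $\gamma=\min\{\Delta/2,1/2\}$, and the graphs in Theorem 2 have $\Delta\ge\gamma/2$.

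*Remark 2.* The exponent has a short explanation on each side. The algorithm balances $\epsilon^{-2}$ against $k\sqrt{\epsilon/\gamma}$. In the lower bound, nonnegativity lets a graph hide a random $\ell\times\ell$ matrix of norm about $\ell^{-1/2}$. A Wishart matrix with a $k$-dimensional kernel has a gap of about $(k/\ell)^2$ times its norm, and finding that kernel takes order $\ell$ products. Solving $\gamma=k^2\ell^{-5/2}$ for $\ell$ gives $k^{4/5}\gamma^{-2/5}$.

*Remark 3.* Theorem 1 uses only (1), $L\in\mathcal C$ and $L\preceq2I$. It thus also covers normalized Laplacians of signed graphs and, after scaling, unnormalized Laplacians.

All proofs are given in the appendix.

## IV. Application to Spectral Clustering

The rows of an orthonormal basis of $\mathcal U$ form the embedding used in $k$-way spectral clustering. Whenever $\gamma\le k^{-1/2}$, its cost is $\min\{N,k^{4/5}\gamma^{-2/5}\}$ up to logarithms. This improves on $k\gamma^{-1/2}$ in both parameters, and the accuracy enters only logarithmically.

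For $k=2$, the nodes are usually split by the signs of the second eigenvector. Computing this vector takes about $\min\{N,\gamma^{-2/5}\}$ products. Appendix D shows that the lower bound holds even if only its sign pattern is required.

### A. Distributed Implementation

Consider the broadcast congested clique. Node $i$ knows row $i$ of $A$. In each round, every node sends one message of $O(\log N)$ bits to all other nodes. Local computation is free.

*Theorem 3:* Suppose that the graph is connected, has integer weights at most $N^{O(1)}$, and satisfies (1). Let $\gamma,\eta\ge N^{-O(1)}$. Then, with probability at least $0.9$, after $Q\log^{O(1)}N$ rounds all nodes know the same subspace $\widehat{\mathcal U}$ with $\mathrm{dist}(\widehat{\mathcal U},\mathcal U)\le\eta$.

Here the nodes obtain $H$ from the sparsification algorithm of [16], and run Algorithm 3 with rounded products.

## V. Conclusions and Discussion

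Square-root acceleration is optimal for general symmetric matrices, but it can be beaten on the matrices of spectral clustering. For weighted graphs, the number of products is given by (4) up to logarithmic factors.

We make no claim about running time or storage. Algorithm 1 solves convex programs with $O(N^2)$ variables, whereas the iteration of [1] keeps only a few vectors. It remains open whether the exponent $2/5$ can be reached with little memory. Theorem 2 concerns products with real-weighted graphs, so it does not show that Theorem 3 is optimal among all broadcast protocols.

## Appendix

We use three published facts.

**(F1)** [17], with Weyl's inequality. Let $B_0$ and $B$ be symmetric. Suppose that the $k$th and $(k+1)$th largest eigenvalues of $B_0$ differ by at least $g>0$, and that $\|B-B_0\|\le\tau\le g/4$. Then the corresponding gap of $B$ is at least $g/2$, and the two top-$k$ eigenspaces are at distance at most $2\tau/g$.

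**(F2)** [18, Thm. II.13]. For an $n\times s$ Gaussian matrix with $n\le s$, all singular values lie within $\sqrt n+t$ of $\sqrt s$ with probability at least $1-2e^{-t^2/2}$.

**(F3)** [19, Prop. A.3]. If also $n\ge2$ and $t\ge1$, the smallest singular value is at least $(s-n+1)/(et\sqrt s)$ with probability at least $1-1/t$.

### A. Proof of Proposition 1

We first show that if $L\preceq K$, then with probability at least $1-\beta$ the output $H$ of Algorithm 1 satisfies

$$H\succeq0,\qquad-\epsilon K\preceq L-H\preceq\epsilon K. \tag{5}$$

The first assertion holds because $M_t\in\mathcal M$ for all $t$, by convexity.

*1) One step.* Condition on the past, and write

$$E=M-M_t,\quad F=M'-M_t,\quad x=\|E\|_p,\quad a=p/2-1,\quad\delta=\epsilon/12,\quad\Xi=I-GG^T/s .$$

Since $M$ is feasible in the minimization, $\|F\|_p\le x$.

For each pair $i<j$, let $\mathcal S_{ij}$ be the span of the images of $K^{-1/2}e_i$ and $K^{-1/2}e_j$ under $E^a$ and $E^{a+1}$. This space has dimension at most four and does not depend on $G$. By (F2), the choice of $s$ and a union bound, with probability at least $1-\beta/T$,

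$$|y^T\Xi z|\le\delta\|y\|\|z\|\qquad\text{for all }i<j\text{ and all }y,z\in\mathcal S_{ij}.$$

Assume that this holds. Every $\bar M\in\mathcal M$ satisfies $\bar M\preceq I$ and has the form $\sum_uuu^T$, where each $K^{1/2}u$ has at most two nonzero entries. By the Cauchy–Schwarz and Hölder inequalities,

$$\begin{aligned}|\mathrm{tr}(\bar ME^a\Xi E^{a+1})|&\le\delta\sum_u\|E^au\|\,\|E^{a+1}u\|\\&\le\delta\sqrt{\mathrm{tr}(\bar ME^{p-2})\,\mathrm{tr}(\bar ME^p)}\\&\le\delta\sqrt{\mathrm{tr}(E^{p-2})\,\mathrm{tr}(E^p)}\le\delta N^{1/p}x^{p-1}\le2\delta x^{p-1}.\end{aligned}$$

This bound is uniform over $\mathcal M$. It therefore applies to $M$ and also to $M'$, although $M'$ depends on $G$.

The constraint $(M-M')E^aG=0$ gives

$$\mathrm{tr}\big((M-M')E^{p-1}\big)=\mathrm{tr}\big((M-M')E^a\Xi E^{a+1}\big).$$

Since $F=E-(M-M')$, it follows that

$$\mathrm{tr}(E^{p-1}F)\ge x^p-4\delta x^{p-1}. \tag{6}$$

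Next we use the smoothness of the Schatten norm [20], which is elementary for even $p$. Let $w(\theta)=\mathrm{tr}\,(E-\theta F)^p$ and $\psi=w^{2/p}$. Hölder's inequality gives $w''\le p(p-1)w^{1-2/p}\|F\|_p^2$. If $w$ never vanishes, then

$$\psi''\le\tfrac2p\,w^{2/p-1}w''\le2(p-1)\|F\|_p^2 .$$

If $w(\theta_0)=0$, then $\psi=(\theta-\theta_0)^2\|F\|_p^2$, and the same bound on $\psi''$ holds.

For $x>0$ we have $\psi'(0)=-2x^{2-p}\mathrm{tr}(E^{p-1}F)$. Taylor's formula and (6) now yield

$$\|M-M_{t+1}\|_p^2=\psi(1/p)\le\Big(1-\frac1p\Big)x^2+\frac{8\delta x}p\le\Big(1-\frac1{2p}\Big)x^2+\frac{32\delta^2}p .$$

For $x=0$ we have $F=0$, and this bound is trivial.

*2) All steps.* Initially $\|M\|_p\le N^{1/p}\le2$. Hence, with probability at least $1-\beta$,

$$\|M-M_T\|^2\le\|M-M_T\|_p^2\le4e^{-T/(2p)}+64\delta^2\le\epsilon^2 .$$

This proves (5). The number of products is $Tps/2$.

*3) Halving the shift.* The failure probabilities of the calls in Algorithm 2 sum to less than $0.05$. Suppose that no call fails. We claim that, throughout,

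$$L+\alpha I\preceq K\preceq2(L+\alpha I). \tag{7}$$

This holds initially because $0\preceq L\preceq2I$. By (5) and (7), the updated matrix $K'$ satisfies

$$L+\tfrac\alpha2I\preceq K'\preceq L+\tfrac14K+\tfrac\alpha2I\preceq\tfrac32L+\alpha I .$$

So (7) persists when $\alpha$ is halved.

By (7), $\mu+\alpha\le\lambda_{k+1}(K)\le2(\mu+\alpha)$. The loop thus ends at the latest when $3\alpha\le\mu$, which takes $O(\log(4/\mu))$ calls. When it ends, $4\alpha\le2(\mu+\alpha)$, so $\alpha\le\mu$. Then $K\preceq2(L+\mu I)$, and the last call gives (2). Summing $Tps/2$ over the calls gives the stated count. ∎

### B. Proof of Proposition 2

Put $\gamma'=\min\{\gamma,\epsilon\}$ and $g=\gamma'/(80\epsilon)$. By (2) and the min–max principle, $|\lambda_{k+1}(H)-\mu|\le2\epsilon\mu$. Therefore

$$\mu\le\sigma\le(1+7\epsilon)\mu,\qquad h_J<2\sigma,\qquad J=O(\log(1/\epsilon)).$$

*1) The filter widens the gap.* Define

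$$\phi(u)=\frac u{1+u^2},\qquad f(y)=\sum_{j=0}^J\phi(y/h_j),\qquad B_0=f(\sigma I-L).$$

Since $|\phi(u)|\le\min\{|u|,1/|u|\}$, summing two geometric series gives $|f|\le4$.

Let $y_1=\sigma-\mu$ and $y_2=y_1+\gamma'\mu$. Then $0\le y_1<y_2\le8\epsilon\mu\le h_0/8$. The wanted eigenvalues of $\sigma I-L$ lie in $[y_2,\sigma]$, and the others are at most $y_1$. The function $f$ has the following properties.

- It is nonpositive on $(-\infty,0]$ and increasing on $[0,h_0]$, with $f(0)=0$.
- It satisfies $f(y_2)\le2y_2/h_0\le1/4$.
- For $h_0<y\le\sigma$, some $y/h_j$ lies in $(1/2,1]$, so $f(y)\ge2/5$.

Thus $f\ge f(y_2)$ on the wanted eigenvalues, and $f\le f(y_1)$ on the others. Since $\phi'\ge0.95$ on $[0,1/8]$,

$$f(y_2)-f(y_1)\ge0.95\,\gamma'\mu/h_0\ge g .$$

Hence $\mathcal U$ is the top-$k$ eigenspace of $B_0$, with gap at least $g$.

*2) The matrix $B$ approximates $B_0$.* By the definition of $\phi$,

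$$B_0=\sum_{j=0}^Jh_j\,\mathrm{Re}\big((\sigma+\mathrm ih_j)I-L\big)^{-1}.$$

Set $H_\mu=H+\mu I$, $\bar E=H_\mu^{-1/2}(L-H)H_\mu^{-1/2}$ and $\bar R_j=H_\mu^{1/2}R_jH_\mu^{1/2}$. By (2), $\|\bar E\|\le\epsilon/(1-\epsilon)\le2\epsilon$. Also,

$$\|\bar R_j\|\le\sup_{x\ge0}\frac{x+\mu}{|\sigma+\mathrm ih_j-x|}\le1+\frac{2\sigma}{h_j}.$$

Consequently,

$$\|\bar R_j\|\le\frac1{16\epsilon},\qquad h_j\|\bar R_j\|\le5\mu . \tag{8}$$

The terms of (3) can be written as

$$h_jR_j\big((L-H)R_j\big)^t=h_jH_\mu^{-1/2}\bar R_j(\bar E\bar R_j)^tH_\mu^{-1/2}. \tag{9}$$

By (8), this matrix has norm at most $5\cdot8^{-t}$. The sum over all $t\ge0$ is the Neumann series of $h_j((\sigma+\mathrm ih_j)I-L)^{-1}$. Hence

$$\|B-B_0\|\le(J+1)8^{-\bar t}.$$

*3) The iteration.* By (F2) and (F3), with probability at least $0.95$,

$$\|P_{\mathcal U}Gz\|\ge\|G\|\,\|z\|/\Gamma\quad\text{for all }z\in\mathbb R^k,\qquad\text{where }\Gamma=CN. \tag{10}$$

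Let $\tau=g\eta/(8\Gamma)$, and choose the least $\bar t$ with $(J+1)8^{-\bar t}\le\tau/2$. The rest of the proof is deterministic. It uses only (10), the symmetry of $B$, and $\|B-B_0\|\le\tau$.

We have $\|B\|<5$. By (F1), the top-$k$ eigenspace $\mathcal U'$ of $B$ has gap at least $g/2$ and lies within $\eta/(4\Gamma)$ of $\mathcal U$. Thus (10) holds for $\mathcal U'$ with $2\Gamma$ in place of $\Gamma$.

Let $b$ be the $(k+1)$th largest eigenvalue of $B$. Let $B'$ be the image of $B$ under the increasing affine map that takes $[-5,b]$ to $[-1,1]$. Its wanted eigenvalues are at least $1+g/10$. The memory recurrence

$$X^{(0)}=G,\qquad X^{(1)}=B'G,\qquad X^{(t+1)}=2B'X^{(t)}-X^{(t-1)}$$

gives $X^{(m)}=\mathsf T_m(B')G$, where $\mathsf T_m$ is the Chebyshev polynomial. We have $|\mathsf T_m|\le1$ on $[-1,1]$, and $\mathsf T_m(1+u)\ge\frac12(1+\sqrt{2u})^m$ for $u\ge0$. The range of $X^{(m)}$ is therefore a $k$-dimensional subspace of the search space, whose distance from $\mathcal U'$ is at most

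$$\omega=4\Gamma\big(1+\sqrt{g/5}\big)^{-m}.$$

For a $k$-dimensional subspace $\mathcal V$, let $e(\mathcal V)=k-\mathrm{tr}(P_{\mathcal U'}P_{\mathcal V})$. This is the sum of the squared sines of the principal angles. Expanding in the eigenbasis of $B$ gives

$$\tfrac g2\,e(\mathcal V)\le\mathrm{tr}(BP_{\mathcal U'})-\mathrm{tr}(BP_{\mathcal V})\le10\,e(\mathcal V).$$

The Ritz space maximizes $\mathrm{tr}(BP_{\mathcal V})$ within the search space. Hence

$$\mathrm{dist}(\widehat{\mathcal U},\mathcal U')^2\le e(\widehat{\mathcal U})\le20k\omega^2/g .$$

This is at most $\eta^2/4$ for some $m=O(g^{-1/2}\log(N/(g\eta)))$. The triangle inequality then gives $\mathrm{dist}(\widehat{\mathcal U},\mathcal U)\le\eta$.

The algorithm applies $B$ to $k(m+1)$ vectors, each at a cost of at most $2\bar t(J+1)$ products. This gives the stated count. ∎

### C. Proof of Theorem 1

Each term of (4) is attained by its own procedure, and the algorithm runs the one for the smallest term.

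For the first term, $N$ products reveal $L$.

For the second, run Algorithm 2 with $\epsilon=\gamma\eta/16$ and return the bottom-$k$ eigenspace of $H$. By (2),

$$(1-\epsilon)(L+\mu I)\preceq H+\mu I\preceq(1+\epsilon)(L+\mu I).$$

Taking inverses gives $\|\mu(H+\mu I)^{-1}-\mu(L+\mu I)^{-1}\|\le2\epsilon$. The top-$k$ eigenspace of $\mu(L+\mu I)^{-1}$ is $\mathcal U$, with gap at least $\frac1{2-\gamma}-\frac12\ge\gamma/4$. By (F1), the error is at most $16\epsilon/\gamma=\eta$.

For the third, run Algorithms 2 and 3 with $\epsilon=(\gamma/k^2)^{1/5}/100$. Both $\epsilon^{-2}$ and $k\sqrt{\epsilon/\gamma}$ are then $O(k^{4/5}\gamma^{-2/5})$, and Propositions 1 and 2 apply. ∎

### D. Proof of Theorem 2

We begin by bounding how much of a random kernel can be found from products.

*Lemma 1:* Let $\ell\ge20$ and $1\le r\le\ell/20$. Let $X$ be an $\ell\times(\ell-r)$ Gaussian matrix, $W=XX^T$ and $\mathcal K=\ker W$. If an adaptive algorithm multiplies $W$ by at most $\ell/10$ vectors, then their span $\mathcal V$ satisfies

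$$\mathbb E\,\mathrm{tr}(P_{\mathcal K}P_{\mathcal V})\le r/5 .$$

*Proof.* Condition on the internal randomness of the algorithm. We may assume that its queries are orthonormal vectors $v_1,\dots,v_{q_0}$, with $q_0=\lfloor\ell/10\rfloor$. Put $\mathcal V_j=\mathrm{span}(v_1,\dots,v_j)$ and $\mathcal Y_j=X^T\mathcal V_j$. Let the history at time $j$ include the action of $X^T$ on $\mathcal V_j$ and the action of $X$ on $\mathcal Y_j$. These determine all the answers so far.

Given this history, the block $X_j=P_{\mathcal V_j^\perp}XP_{\mathcal Y_j^\perp}$ is a Gaussian matrix of size $(\ell-j)\times(\ell-r-j)$, in orthonormal bases of the two complements. This follows by induction. The next step reveals the row $X_j^Tv_{j+1}$, which is almost surely nonzero, and then the action of $X_j$ on the direction of that row. By rotation invariance, the block that remains is Gaussian and independent of both.

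Let $\mathcal K_j=\{z\in\mathcal V_j^\perp:X_j^Tz=0\}$. Given the history, this is a uniformly distributed $r$-dimensional subspace of $\mathcal V_j^\perp$. We claim that

$$P_{\mathcal V_j^\perp}\mathcal K=\mathcal K_j .$$

Indeed, if $X^Tz=0$, then $X^TP_{\mathcal V_j^\perp}z=-X^TP_{\mathcal V_j}z\in\mathcal Y_j$, so $P_{\mathcal V_j^\perp}z\in\mathcal K_j$. Moreover, $\dim\mathcal Y_j=j$ implies $\mathcal K\cap\mathcal V_j=\{0\}$. Both sides therefore have dimension $r$, which proves the claim.

Let the columns of $\Phi$ be an orthonormal basis of $\mathcal K$, and put $\Phi_j=P_{\mathcal V_j^\perp}\Phi$. Then

$$\Phi_{j+1}^T\Phi_{j+1}=\Phi_j^T\Phi_j-\Phi_j^Tv_{j+1}v_{j+1}^T\Phi_j .$$

The columns of $\Phi_j$ span $\mathcal K_j$, so the matrix determinant lemma gives

$$\frac{\det(\Phi_{j+1}^T\Phi_{j+1})}{\det(\Phi_j^T\Phi_j)}=1-\|P_{\mathcal K_j}v_{j+1}\|^2 .$$

The vector $v_{j+1}$ is determined by the history. The reciprocal of this ratio is thus distributed as $1+\chi_r^2/\chi_{\ell-j-r}^2$, with independent chi-square variables. Its expected logarithm is at most $r/(\ell-j-r-2)\le2r/\ell$.

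Finally, apply $1-u\le-\ln u$ to the eigenvalues of $\Phi_{q_0}^T\Phi_{q_0}$:

$$\mathrm{tr}(P_{\mathcal K}P_{\mathcal V})=\mathrm{tr}(I-\Phi_{q_0}^T\Phi_{q_0})\le-\ln\det(\Phi_{q_0}^T\Phi_{q_0}).$$

By telescoping, the right side has expectation at most $2rq_0/\ell\le r/5$. ∎

*1) Placing a signed matrix inside a graph.* Given $n\ge2m$, put $b=\lfloor n/(2m)\rfloor\ge n/(4m)$. Fix an $n\times m$ matrix $Z$ whose columns have disjoint supports. Each column has $b$ entries equal to $1/\sqrt{2b}$, $b$ entries equal to $-1/\sqrt{2b}$, and zeros elsewhere. Then $Z^TZ=I$ and $Z^T\mathbf 1=0$. For a symmetric $m\times m$ matrix $S$, the rows of $ZSZ^T$ sum to zero, and

$$\max_{i,j}|S_{ij}|\le\frac1{4m}\quad\Longrightarrow\quad\max_{i,j}|(ZSZ^T)_{ij}|\le\frac1{2n}. \tag{11}$$

In both cases below, set $\ell=\lfloor c_3Q/\ln Q\rfloor$, so that $\ell\ln\ell\le c_3Q$. The small constant $c_3$ is chosen last. We may assume that $\ell$ is large, because $Q$ exceeds a suitable constant.

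In each case we construct a random symmetric matrix $A$ with row sums one. We call it *valid* if it is nonnegative and satisfies (1) with $\mu\ge1/2$. It will be valid with probability at least $0.9$, so the algorithm must succeed with probability at least $0.6$. On other inputs we stop the algorithm after $q$ products.

*2) The case $\gamma\le k^{-1/2}$.* Here $Q\le2k^{4/5}\gamma^{-2/5}\le2\gamma^{-2}$. Put

$$r=\min\{k-1,\lfloor\ell/20\rfloor\},\qquad m=\ell,\qquad n=N-(k-1-r).$$

Then $n\ge N/2\ge2m$. With $W$ as in Lemma 1, define

$$\kappa=\frac{c_1}{\ell^{3/2}\sqrt{\ln\ell}},\qquad S=\kappa\big((\ell-r)I-W\big),\qquad A=I_{k-1-r}\oplus\Big(\frac1n\mathbf 1\mathbf 1^T+ZSZ^T\Big).$$

We extend the columns of $Z$ by zeros to $\mathbb R^N$.

Apply (F2) to all pairs of rows of $X$. With probability at least $0.95$, all entries of $W-(\ell-r)I$ are $O(\sqrt{\ell\ln\ell})$. For small $c_1$, (11) then shows that $A$ is nonnegative. By (F3), with probability at least $0.95$, the nonzero eigenvalues of $W$ are at least $cr^2/\ell$.

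The matrix $A$ has the eigenvalue $1$ on a fixed space $\mathcal U_0$ of dimension $k-r$. Its next eigenvalue is $\kappa(\ell-r)\in(0,1/2)$, with eigenspace $Z\mathcal K$. The remaining eigenvalues are zero or have the form $\kappa(\ell-r-w)$, where $w$ is a nonzero eigenvalue of $W$. Thus $\mathcal U=\mathcal U_0\oplus Z\mathcal K$ and $\mu\ge1/2$. On the two events above,

$$1-\frac{\mu_k}{\mu}\ge\frac{\mu-\mu_k}2\ge\frac{c_2r^2}{\ell^{5/2}\sqrt{\ln\ell}}. \tag{12}$$

Either $r\ge k/2$ or $r\ge\ell/40$. The right side of (12) is accordingly at least

$$\frac{c_2k^2}{4(c_3Q)^{5/2}}\ge\frac{c_2\gamma}{4(2c_3)^{5/2}}\qquad\text{or}\qquad\frac{c_2}{1600\,(c_3Q)^{1/2}}\ge\frac{c_2\gamma}{1600\,(2c_3)^{1/2}} .$$

Both exceed $\gamma$ for small $c_3$. So $A$ is valid with probability at least $0.9$.

Suppose that $q\le\ell/20$. A product with $A$ can be simulated by one product with $W$. Given the output $\widehat{\mathcal U}$, choose orthonormal vectors $x_1,\dots,x_r$ in $\widehat{\mathcal U}\cap\mathcal U_0^\perp$, which has dimension at least $r$. Append the queries $Z^Tx_i$. This makes at most $\ell/10$ queries in total; let $\mathcal V$ be their span.

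The matrix $\sum_iZ^Tx_ix_i^TZ$ is at most $I$ and has range in $\mathcal V$, so it is at most $P_{\mathcal V}$. If the algorithm succeeds, then

$$\mathrm{tr}(P_{\mathcal K}P_{\mathcal V})\ge\sum_i\|P_{\mathcal K}Z^Tx_i\|^2=\sum_i\|P_{\mathcal U}x_i\|^2\ge\tfrac{15}{16}\,r .$$

By Lemma 1 and Markov's inequality, this has probability less than $1/4$, a contradiction. Hence $q>\ell/20$.

When $k=2$ we are always in this case, and the second eigenvector is $Zv$ for a uniformly distributed unit vector $v$. Its signs determine $\mathrm{sign}(v)/\sqrt\ell$ up to a global sign. The squared inner product of this vector with $v$ tends to $2/\pi>0.6$ in probability. Appending it as a query shows that $\ell/20$ products find the sign pattern with probability at most $1/3+o(1)$. This proves the claim in Section IV.

*3) The case $\gamma>k^{-1/2}$.* Here $Q\le\min\{2k,(\gamma\eta)^{-2}\}$, so $2\ell+1\le k$ for small $c_3$. Put $m=2\ell$ and $n=N-(k-2\ell-1)\ge2m$.

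Partition the $n$ nodes into $2\ell+1$ sets. The first $2\ell$ are the positive and the negative supports of the first $\ell$ columns of $Z$, and the last contains all other nodes. Let $\Pi$ be the projector that averages over each set. It is nonnegative and fixes $\mathbf 1$. It also fixes the first $\ell$ columns of $Z$ and annihilates the last $\ell$.

Let $X$ be a uniformly distributed $\ell\times\ell$ orthogonal matrix, and define

$$\kappa=\frac{c_1}{\sqrt{\ell\ln\ell}},\qquad S=\kappa\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad A=I_{k-2\ell-1}\oplus\Big(\gamma\Pi+\frac{1-\gamma}n\mathbf 1\mathbf 1^T+ZSZ^T\Big).$$

For small $c_3$ we have $\kappa\ge2\gamma\eta$. Each entry of $X$ is a coordinate of a uniform unit vector, so all entries are $O(\sqrt{\ln\ell/\ell})$ with probability at least $0.95$. For small $c_1$, (11) and $\gamma\le1/2$ then show that $A$ is nonnegative.

On the range of $Z$, the matrix $A$ acts as

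$$\begin{pmatrix}\gamma I&\kappa X\\\kappa X^T&0\end{pmatrix}.$$

This block has $\ell$ eigenvalues above $\gamma$ and $\ell$ negative eigenvalues. Its top eigenspace is

$$\{(y\cos\theta,\ X^Ty\sin\theta):y\in\mathbb R^\ell\},\qquad\text{where }\tan2\theta=2\kappa/\gamma\ge4\eta,\quad0<\theta<\pi/4 .$$

On the orthogonal complement of the range of $Z$, the matrix $A$ does not depend on $X$. There it has the eigenvalue $1$ with multiplicity $k-2\ell$, the eigenvalue $\gamma$ with multiplicity $\ell$, and otherwise zeros. Hence $\mu_k=1-\gamma$ and $\mu\ge1$. So $A$ is valid with probability at least $0.95$.

Suppose that $q<\ell/2$. A product with $A$ can be simulated by one product with $X$ and one with $X^T$. These answers specify $X^T$ on a subspace of dimension at most $2q<\ell$. Given the answers, $X$ is uniform among the orthogonal matrices consistent with them.

Choose a unit vector $y$ orthogonal to that subspace. The map $X\mapsto(I-2yy^T)X$ preserves the conditional distribution. It changes the sign of $X^Ty$ and leaves $X^T$ unchanged on $y^\perp$. It therefore moves $\mathcal U$ by the distance

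$$\sin2\theta\ge\frac{4\eta}{\sqrt{1+16\eta^2}}>2\eta .$$

No output is within $\eta$ of both subspaces, so the probability of success is at most $1/2$. This contradiction gives $q\ge\ell/2$ and completes the proof. ∎

### E. Proof of Theorem 3

If $Q=N$, or if $N$ is bounded, the nodes broadcast their rows. Otherwise they first broadcast their degrees. Let $\epsilon$ be as in Appendix C.

By [16, Thm. 1.2], in $\epsilon^{-2}\log^{O(1)}N$ rounds the nodes can compute, with high probability, a reweighted subgraph whose Laplacian $L_s$ satisfies

$$(1-\epsilon/2)L_s\preceq D-A\preceq(1+\epsilon/2)L_s .$$

Its edges come with an orientation of out-degree $O(\epsilon^{-2}\log^4N)$. Each node broadcasts its outgoing edges. All nodes then know $H=D^{-1/2}L_sD^{-1/2}$, which satisfies (2). By Appendix C, this settles the case $Q=(\gamma\eta)^{-2}$.

In the remaining case, all nodes run identical copies of Algorithm 3. Node $i$ draws row $i$ of $G$ and broadcasts it with $O(\log N)$ bits per entry. This takes $O(k)$ rounds and preserves (10), with a larger constant in $\Gamma$. It remains to control the rounding of the products.

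The nodes orthonormalize the successive query vectors into $v_1,v_2,\dots$. For each $v_j$, node $i$ broadcasts a rounded value of $(Lv_j)_i$. All nodes thus receive a vector $y_j$ with $\|y_j-Lv_j\|\le\xi$, where $\xi$ is fixed below. They use the corrected answer

$$\widehat y_j=\Big(I-\sum_{i<j}v_iv_i^T\Big)y_j+\sum_{i<j}v_i\,(v_j^Ty_i).$$

After the run, complete the $v_j$ to an orthonormal basis. Define a symmetric matrix $\widehat L$ by $v_i^T\widehat Lv_j=v_i^Ty_j$ whenever $v_j$ was queried and $i\ge j$. On the unqueried block, let $\widehat L$ agree with $L$. Then $\widehat Lv_j=\widehat y_j$ for every query, and $\|\widehat L-L\|\le\sqrt{2N}\,\xi$. The nodes have therefore run Algorithm 3 exactly on the symmetric matrix $\widehat B$ obtained from (3) with $\widehat L$ in place of $L$.

Put $\zeta=\sqrt{2N}\,\xi/\mu$, and take $\xi$ so small that $\zeta\le\epsilon$. Replacing $L$ by $\widehat L$ changes $\bar E$ by at most $\zeta$. By (8), the term (9) changes by at most $5t\,4^{1-t}\zeta/(16\epsilon)$. Summing over $t$ and $j$ gives

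$$\|\widehat B-B\|\le(J+1)\zeta/\epsilon .$$

The graph is connected and has polynomially bounded integer weights, so Cheeger's inequality gives $\mu\ge\mu_2\ge N^{-O(1)}$. Hence some $\xi=N^{-O(1)}$ makes the last bound at most $\tau/2$, and each product takes $O(1)$ rounds. Then $\|\widehat B-B_0\|\le\tau$. Step 3 of Appendix B is deterministic given (10), so it applies even though $\widehat B$ depends on $G$. The number of products is the same as in Theorem 1. ∎
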